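# ONE IDENTITY AND ONE DIAGONAL: A SHORT PROOF FOR INPUT-WEIGHTED BALANCED TRUNCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear state space model can be compressed by balancing its observability Gramian against the covariance of the states it visits. The main theorem of the POISE paper shows that this reduction is stable, computes its finite-horizon output error exactly, and proves that the covariance is the weight with the smallest error bound. The earlier proofs of the last claim known to us convert it into a low-rank approximation problem and invoke the Eckart–Young theorem. We prove the whole theorem without that conversion. Stability and the error formula are two substitutions into one energy identity. The bound is a sum of diagonal entries of a symmetric matrix whose spectrum does not depend on the weight, and a three-line argument minimizes it. The only theorem used is the spectral theorem, and the proof also covers singular covariances.

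## 1 INTRODUCTION

The memory needed to run a state space model (SSM) grows with its state dimension. Balanced truncation (Moore, 1981) lowers that dimension by diagonalizing the controllability and observability Gramians together and keeping the leading coordinates. POISE (Anonymous, 2027) replaces the controllability Gramian by an arbitrary weight $P\succ0$, so that the reduction can follow the data. Its Theorem 1 has three parts: stability for every $P$, an exact error identity with an upper bound, and optimality of the state covariance for that bound.

Optimality takes the most work. The existing proof takes square roots of the Gramian and the covariance, builds a projector, rewrites the bound as a Frobenius norm, and applies the theorem of Eckart & Young (1936). These steps can all be dropped. After each balanced coordinate is rescaled, the bound is the sum of the last $n-r$ diagonal entries of the state covariance, and changing $P$ changes this matrix only by a similarity. It remains to compare the diagonal of a symmetric matrix with its eigenvalues.

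This note offers three things:

**(a) A short, self-contained proof.** Appendix A.1 proves the full theorem. The main simplification is in part (iii), which needs no projector, singular value decomposition or approximation theorem. Parts (i) and (ii) keep their known mechanisms, now drawn from a single identity.

**(b) One hypothesis fewer.** The same lines give the minimum of the bound, and weights attaining it, when the covariance is singular.

**(c) An account of what is saved.** The case of Eckart–Young cited by the earlier proof is itself a special case of part (iii) (Proposition 1). That citation therefore carries the substance of the inequality, which we prove directly.

## 2 RELATED WORK

**Stability and error identities.** Stability of discrete-time balanced truncation is due to Pernebo & Silverman (1982). The standard argument tests a block of the Stein equation on an eigenvector. Versions appear in Pontes Duff & Kürschner (2021) and in the POISE paper. The error identity, and its proof by telescoping a storage function in the sense of Willems (1972), come from the POISE paper. We use both ideas and claim neither.

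**Optimality of covariance balancing.** Rowley (2005) observed that balanced truncation is principal component analysis in the inner product of the observability Gramian. Our rescaling, to what are classically called output-normal coordinates, rests on this observation. Optimal reconstruction properties were proved by Singler (2010) and Zahm et al. (2020). The shortest earlier route to part (iii) that we know is Theorem 2.3 of Otto et al. (2023), which factors both matrices and applies Eckart–Young. Their theorem optimizes over all oblique projections of rank $r$. Part (iii) concerns only those produced by balancing, which allows a more direct argument.

**Diagonals and eigenvalues.** The inequality between partial sums of diagonal entries and of eigenvalues goes back to Schur (1923) and Fan (1949). We prove it by splitting the spectrum at a threshold. This device is also known: it gives the dual certificate for eigenvalue sums (Overton & Womersley, 1993; Alizadeh, 1995) and underlies Lemma 2.6 of Reiß & Wahl (2020). What this note adds is the direct passage from the POISE bound to this elementary argument.

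## 3 WEIGHTED REDUCTION OF ONE LINEAR SYSTEM

Let
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad x_0=0$$
be a real system of order $n$, with $\rho(A)<1$ and $(A,C)$ observable. Controllability is not needed. Fix an output metric $M\succ0$, a horizon $T\ge1$ and a random input $u_0,\dots,u_{T-1}$. Put
$$Q:=\sum_{t\ge0}(A^t)^\top C^\top MCA^t\succ0,\qquad P_{\mathbf u}:=\frac1T\sum_{k<T}\mathbb E[x_kx_k^\top].$$
The only assumption on the input is that $P_{\mathbf u}$ is finite. For $X\succeq0$, let $\sigma_1(M,X)^2\ge\dots\ge\sigma_n(M,X)^2$ be the eigenvalues of $XQ$. For a real or complex vector $z$, write $|z|_W^2:=z^*Wz$.

### 3.1 The reduced system

Given a weight $P\succ0$, balancing chooses an invertible $S$ with
$$S^{-1}PS^{-\top}=S^\top QS=\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad \sigma_1\ge\dots\ge\sigma_n>0. \tag{1}$$
Everything below holds for every such $S$, including when some $\sigma_i$ coincide.

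From now on $x_k,A,B,C$ stand for $S^{-1}x_k,\ S^{-1}AS,\ S^{-1}B,\ CS$. The matrices $P$, $Q$ and $P_{\mathbf u}$ keep their original meaning, so the balanced state has covariance
$$\Pi:=S^{-1}P_{\mathbf u}S^{-\top}.$$
Fix an order $r<n$ and split all vectors and matrices after coordinate $r$. In particular, $x_k=(x_k^{(1)},x_k^{(2)})$ and $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$. The reduced system is
$$\hat x_{k+1}=A_{11}\hat x_k+B_1u_k,\qquad \hat y_k=C_1\hat x_k,\qquad \hat x_0=0. \tag{2}$$

### 3.2 Stability, error and the best weight

In the notation of the POISE paper, set
$$\xi_k:=x_k^{(1)}-\hat x_k,\qquad \nu_k:=x_k^{(2)},\qquad w_k:=A_{21}\xi_k+A_{22}\nu_k,\qquad \varepsilon(r,M,P)^2:=\operatorname{tr}(\Lambda_2\Pi_{22}).$$

**Theorem 1** (Anonymous, 2027, extended to singular $P_{\mathbf u}$)**.** *In the setting above, the following hold.*

*(i) For every $P\succ0$, $\rho(A_{11})<1$.*

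*(ii) For every $P\succ0$,*
$$\frac1T\sum_{k<T}\mathbb E|y_k-\hat y_k|_M^2=\operatorname{tr}(\Lambda_2\Pi_{22})-\frac1T\sum_{k<T}\mathbb E|w_k|_{\Lambda_2}^2-\frac1T\,\mathbb E|\xi_T|_{\Lambda_1}^2\ \le\ \varepsilon(r,M,P)^2. \tag{3}$$

*(iii) The smallest value of the bound is*
$$\min_{P\succ0}\varepsilon(r,M,P)^2=\sum_{i>r}\sigma_i(M,P_{\mathbf u})^2. \tag{4}$$
*It is attained at every positive definite matrix of the form $P=P_{\mathbf u}+\alpha Q^{-1}$ with $\alpha\ge0$. In particular, it is attained at $P=P_{\mathbf u}$ when $P_{\mathbf u}\succ0$.*

The original theorem consists of (i), (ii) and the case $P_{\mathbf u}\succ0$, $\alpha=0$ of (iii). The extension shows that a singular covariance can be regularized by any positive multiple of $Q^{-1}$ at no cost in the bound.

## 4 FROM LOW-RANK APPROXIMATION TO A DIAGONAL

The proof rests on two observations. First, $|z|_\Lambda^2$ is the total output energy released from state $z$ under zero input, so
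$$|z|_\Lambda^2=|Cz|_M^2+|Az|_\Lambda^2.$$
Substituting an eigenvector of $A_{11}$, padded with zeros, gives (i). Substituting the state error gives (ii).

Second, the bound is $\sum_{i>r}H_{ii}$ for the symmetric matrix $H=\Lambda^{1/2}\Pi\Lambda^{1/2}$. This matrix is similar to $P_{\mathbf u}Q$ for every weight, and it is diagonal for the optimal weights. That leads to (iii).

Table 1 compares this proof with the original one. It also lists the shortest proof we can assemble from earlier work, which drops a decay estimate that the statement does not require and takes part (iii) from Otto et al. (2023).

**Table 1:** What each proof uses once the balancing (1) is given.

| | POISE paper | Shortest earlier combination | This note |
|---|---|---|---|
| Parts (i), (ii) | block Stein equation; decay estimate; quadratic-form identity | block Stein equation; quadratic-form identity | one identity |
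| Objects built for (iii) | $Q^{1/2}$ and $P_{\mathbf u}^{1/2}$; their product; an orthogonal projector | factors of $Q$ and $P_{\mathbf u}$; an SVD of their product; an oblique projector | $H$ and its eigenvectors |
| Rewriting the bound | formula for $S^{-1}$; trace rearrangements; Frobenius norm | projected trace; Frobenius norm | read off the diagonal |
| Lower bound | Eckart–Young, cited | Eckart–Young, cited | proved in three lines |

The last row matters because the cited result is a special case of the claim being proved.

**Proposition 1** (The memoryless case is Eckart–Young)**.** *Part (iii), restricted to $A=0$, $B=C=M=I$, $T=2$ and $P_{\mathbf u}\succ0$, implies the following. If $X\in\mathbb R^{n\times n}$ is invertible, with singular values $s_1\ge\dots\ge s_n$, and $Y\in\mathbb R^{n\times n}$ has rank at most $r$, then $\|X-Y\|_F^2\ge\sum_{i>r}s_i^2$.*

The saving does not depend on whether classical theorems are counted as free. If they are, our lower bound is one similarity followed by Schur's inequality. If they are not, our proof is already complete, while the earlier ones must add a proof of Eckart–Young to their constructions.

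## 5 CONCLUSION

The guarantees of input-weighted balanced truncation follow from an energy identity and from the nonnegative diagonal of a positive semidefinite matrix. For stability and the error formula, the gain over earlier proofs is only one of economy. For optimality, the passage through low-rank approximation disappears, together with the assumption that the covariance is invertible.

## A PROOFS

### A.1 Proof of Theorem 1

*Proof.* In balanced coordinates, $\Lambda=S^\top QS$ says that $|z|_\Lambda^2=\sum_{t\ge0}|CA^tz|_M^2$. Separating the term $t=0$ gives
$$|z|_\Lambda^2=|Cz|_M^2+|Az|_\Lambda^2\qquad\text{for all }z\in\mathbb C^n. \tag{5}$$

*Part (i): stability.* Let $A_{11}v=\lambda v$ with $v\ne0$, and take $z=(v,0)$. Then $Az=(\lambda v,A_{21}v)$, so (5) gives
$$(1-|\lambda|^2)\,|v|_{\Lambda_1}^2\ \ge\ |A_{21}v|_{\Lambda_2}^2.$$
If $A_{21}v\ne0$, this forces $|\lambda|<1$. If $A_{21}v=0$, then $Az=\lambda z$, so $|\lambda|\le\rho(A)<1$.

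*Part (ii): the output error.* Take $z=x_k-(\hat x_k,0)=(\xi_k,\nu_k)$, so that $Cz=y_k-\hat y_k$. Subtracting (2) from the first block of the state equation gives $\xi_{k+1}=A_{11}\xi_k+A_{12}\nu_k$. Hence $Az=(\xi_{k+1},w_k)$, and (5) reads
$$|\xi_k|_{\Lambda_1}^2+|\nu_k|_{\Lambda_2}^2=|y_k-\hat y_k|_M^2+|\xi_{k+1}|_{\Lambda_1}^2+|w_k|_{\Lambda_2}^2.$$
Average over $k<T$ and take expectations. The $\xi$ terms telescope from $\xi_0=0$, and $\frac1T\sum_{k<T}\mathbb E|\nu_k|_{\Lambda_2}^2=\operatorname{tr}(\Lambda_2\Pi_{22})<\infty$. This gives (3).

*Part (iii): the best weight.* The symmetric matrix $H:=\Lambda^{1/2}\Pi\Lambda^{1/2}$ has diagonal entries $\sigma_i\Pi_{ii}$, so
$$\varepsilon(r,M,P)^2=\sum_{i>r}H_{ii}.$$
It is similar to $\Pi\Lambda=S^{-1}(P_{\mathbf u}Q)S$. Its eigenvalues are therefore $\theta_j:=\sigma_j(M,P_{\mathbf u})^2$, whatever $P$ is.

Let $q_1,\dots,q_n$ be corresponding orthonormal eigenvectors, and put $\mu:=\theta_{r+1}$. Both matrices
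$$N:=\sum_{j>r}(\mu-\theta_j)\,q_jq_j^\top\qquad\text{and}\qquad H-\mu I+N=\sum_{j\le r}(\theta_j-\mu)\,q_jq_j^\top$$
are positive semidefinite, so their diagonal entries are nonnegative. Hence
$$\sum_{i>r}H_{ii}\ \ge\ \sum_{i>r}(\mu-N_{ii})\ \ge\ (n-r)\mu-\operatorname{tr}N\ =\ \sum_{j>r}\theta_j.$$

If $P=P_{\mathbf u}+\alpha Q^{-1}$, then (1) gives $\Lambda=\Pi+\alpha\Lambda^{-1}$. So $H=\Lambda^2-\alpha I$ is diagonal with nonincreasing entries. Thus $H_{ii}=\theta_i$, and equality holds. ∎

### A.2 Proof of Proposition 1

*Proof.* Here $Q=I$. Take $u_0=\sqrt2\,Xg$ with $g$ standard Gaussian, and $u_1=0$. Then $P_{\mathbf u}=XX^\top\succ0$ and $\sigma_i(I,P_{\mathbf u})=s_i$.

Choose an orthogonal matrix $O=[O_1\ O_2]$ whose first $r$ columns span a subspace containing the range of $Y$, so that $O_2^\top Y=0$. The matrices
$$P=O\operatorname{diag}(4I_r,I_{n-r})\,O^\top,\qquad S=O\operatorname{diag}(\sqrt2\,I_r,I_{n-r})$$
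satisfy (1) with $\Lambda=\operatorname{diag}(2I_r,I_{n-r})$, and $\Pi_{22}=O_2^\top XX^\top O_2$. By (4),
$$\sum_{i>r}s_i^2\ \le\ \operatorname{tr}\Pi_{22}=\|O_2^\top X\|_F^2=\|O_2^\top(X-Y)\|_F^2\ \le\ \|X-Y\|_F^2.\qquad∎$$
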